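\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Minimax estimation of serial correlation in adaptive tracking]
{On the minimax rate for serial correlation of any order in Gaussian ARX adaptive tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an ARX$(p,0)$ process, regulated around zero and driven by a Gaussian autoregressive noise of order $q$. Its parameters range over a compact set of models with stable noise, which has a white noise model in its interior. Suppose that the expected excess tracking cost over $n$ steps may not exceed $R$, where $R$ lies between a large multiple of $\log n$ and $n$. We prove that the minimax error, over all controls and all estimators of the Durbin-Watson parameter of the noise, is of order $\min(n^{-1/(2\kappa)},R^{-1/2})$. Here $\kappa=p+2q$, unless $q=1$ and $p$ is even, in which case $\kappa=p+1$. A Durbin-Watson statistic computed under a least squares tracking control attains this rate. The lower bound rests on pairs of real autoregressions whose impulse responses agree on the longest possible window. We construct them for all $p$ and $q$ from totally nonnegative Toeplitz matrices.
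\end{abstract}

\maketitle

\section{Introduction and Motivation}

The statistic of Durbin and Watson \cite{DW} measures the lag-one correlation of regression residuals. When past outputs appear among the regressors, the fitted dynamics absorb part of that correlation, see Nerlove and Wallis \cite{NW} and Durbin \cite{Durbin}. Bercu, Portier and V\'azquez \cite{BPV1} took up this question under feedback, for an ARX$(p,0)$ process whose noise is a first-order autoregression with parameter $\rho$. For each fixed $\rho\neq0$, they proved central limit theorems at the rate $\sqrt n$ for their estimators and for the Durbin-Watson statistic. The limiting variance of the latter grows like $\rho^{-2(p+1)}$ as $\rho$ tends to zero. In \cite{BPV2}, they removed the singularity by adding an excitation of constant variance to the control, at a tracking cost proportional to $n$.

This leaves open what another control or another estimator could achieve at a smaller cost. We determine the best possible worst-case rate, for a noise of any order. Let $p,q\geq1$ and, for $k\geq0$,
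\begin{equation}\label{MODEL}
X_{k+1}=\sum_{i=1}^p\theta_iX_{k+1-i}+U_k+\veps_{k+1},
\qquad
\veps_{k+1}=\sum_{j=1}^q\rho_j\veps_{k+1-j}+V_{k+1}.
\end{equation}
Throughout, the $V_k$ are independent standard Gaussian variables, the initial conditions and the reference trajectory are zero, and $(\theta,\rho)$ belongs to a compact set on which the noise is stable and which has a point with $\rho=0$ in its interior. The quantity of interest is
\[
D=2(1-r_1),
\]
where $r_1$ is the stationary lag-one autocorrelation of the noise. Set
\begin{equation}\label{KAPPA}
\kappa=\begin{cases}p+1&\text{if $q=1$ and $p$ is even,}\\ p+2q&\text{otherwise,}\end{cases}
\qquad
v(n,R)=\min\bigl(n^{-1/(2\kappa)},R^{-1/2}\bigr).
\end{equation}
We show that $v(n,R)$ is the minimax rate for $D$ among the controls whose expected excess cost is at most $R$, for $K_0\log n\leq R\leq n$ and a constant $K_0$. Thus a cost of order $n$, as in \cite{BPV2}, is necessary for a uniform $\sqrt n$ rate, and raising the cost from $\log n$ to $n^{1/\kappa}$ does not improve the rate at all. For the model of \cite{BPV1}, the best uniform rate at low cost is $n^{-1/(2p+4)}$ for odd $p$ and $n^{-1/(2p+2)}$ for even $p$. This effect of parity disappears as soon as $q\geq2$.

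Several ideas that we use have precedents. Gevers, Bazanella, Bombois and Mi\v{s}kovi\'c \cite{Gevers} characterize the closed-loop experiments whose information matrix is nonsingular. In linear quadratic control, the information in a direction left unexcited by the optimal law is bounded by the regret, see Ziemann and Sandberg \cite{ZS} and Wagenmaker, Simchowitz and Jamieson \cite{WSJ}. This is the origin of the term $R^{-1/2}$. Liu \cite{Liu} also splits the information into a passive part and a part paid for by regret, and shows that minimax regret is governed by a rational exponent, computable for a given family by quantifier elimination. Parity effects under singular information appear in Rotnitzky, Cox, Bottai and Robins \cite{RCBR}. The comparison of two models that approach a singular point together is familiar from the work of Heinrich and Kahn \cite{HK} on mixtures.

To our knowledge, the exponent \eqref{KAPPA} is new. The main difficulty is to show that it is attained. This requires a \emph{real} and nondegenerate solution of a polynomial system, which does not always exist, as the exceptional case shows. We find it by a fixed point argument on Rietsch's cells of totally nonnegative Toeplitz matrices \cite{Rietsch}.

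Section 2 describes the controls and the estimator. Section 3 identifies the exponent $\kappa$. The lower bound is stated in Section 4 and the matching upper bound in Section 5. Section 6 displays some least favourable models. Three appendices contain the proofs.

\section{Estimation and Adaptive Control}

Write $\omega=(\theta,\rho)$, $M=p+2q$, $N=p+q$, and
\[
A(z)=1-\sum_{i=1}^p\theta_iz^i,\qquad C(z)=1-\sum_{j=1}^q\rho_jz^j.
\]
We fix a compact set $\Theta\subset\dR^{p+q}$ such that $C$ has no zero in the closed unit disk for any $\omega\in\Theta$, and such that $\Theta$ contains a neighbourhood of some point $(\theta^0,0)$. No stability is required of $A$. The constants $K$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$, $q$ and $\Theta$. Vectors carry the Euclidean norm. For a polynomial $f$, we denote by $f_j$ its coefficients and set $\|f\|=\sum|f_j|$. Polynomials act on sequences through the backward shift, and $X_k=\veps_k=V_k=U_{k-1}=0$ for $k\leq0$.

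A \emph{control} specifies each $U_k$ as a measurable function of $X_1,\ldots,X_k$ and of an auxiliary random variable, independent of $(V_k)$. It may depend on $n$ and $\Theta$, but not on $\omega$. An \emph{estimator} is a measurable function of $X_1,\ldots,X_n$ and of the auxiliary variable. The sequence $W_k=X_k-V_k$ is predictable, so the excess tracking cost is
\[
\dE_\omega\Bigl[\sum_{k=1}^nX_k^2\Bigr]-n=\dE_\omega[\cW_n],\qquad \cW_n=\sum_{k=1}^nW_k^2.
\]
Let $\cU(n,R)$ be the set of controls such that $\dE_\omega[\cW_n]\leq R$ for all $\omega\in\Theta$.

For the upper bound, we use the augmented regression of \cite{BPV1}. Since $CAX_{k+1}=CU_k+V_{k+1}$, there is a vector $\vartheta\in\dR^M$, bounded on $\Theta$, such that
\[
X_{k+1}=\vartheta^t\Phi_k+U_k+V_{k+1},\qquad
\Phi_k=(X_k,\ldots,X_{k-N+1},U_{k-1},\ldots,U_{k-q})^t.
\]
Given $\ell\geq1$ and $0\leq\nu\leq1$, let $\xi_1,\xi_2,\ldots$ be independent and uniform on $\{-\nu,\nu\}$. Put $S_k=\ell\,\mathrm{I}_M+\sum_{j=0}^k\Phi_j\Phi_j^t$, $\wh\vartheta_0=0$, and
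\begin{equation}\label{CONTROL}
U_k=\xi_{k+1}-\wh\vartheta_k^{\,t}\Phi_k,\qquad
\wh\vartheta_{k+1}=\wh\vartheta_k+S_k^{-1}\Phi_k\bigl(X_{k+1}-U_k-\wh\vartheta_k^{\,t}\Phi_k\bigr).
\end{equation}
For $q=\ell=1$, this is the control of \cite{BPV1} if $\nu=0$ and that of \cite{BPV2} if $\nu>0$. It gives $W_k=\xi_k+\pi_k$, where $\pi_k=(\vartheta-\wh\vartheta_{k-1})^t\Phi_{k-1}$.

\begin{lem}\label{L-COST}
For $n\geq3$, $1\leq\ell\leq\log n$, $0\leq\nu\leq1$ and $\omega\in\Theta$, the control \eqref{CONTROL} satisfies
\[
\dE_\omega\Bigl[\Bigl(\sum_{k=1}^n\pi_k^2\Bigr)^2\Bigr]^{1/2}\lesssim(\log n)\exp\Bigl(K\sqrt{(\log n)/\ell}\Bigr).
\]
\end{lem}
\begin{proof}See Appendix C.\end{proof}

To a second parameter $\wt\omega$, with polynomials $\wt A$ and $\wt C$, we attach the innovations $V_k(\wt\omega)=\wt C(\wt AX_k-U_{k-1})$. We estimate $\omega$ by a measurable choice of
\begin{equation}\label{MLE}
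\wh\omega_n=(\wh\theta_n,\wh\rho_n)\in\operatorname*{argmin}_{\wt\omega\in\Theta}\ \sum_{k=1}^nV_k(\wt\omega)^2.
\end{equation}

\section{The Identifiability Exponent}

Substituting $U_{k-1}=AX_k-\veps_k$ and $X_k=C\veps_k+W_k$, we find that under any control
\begin{equation}\label{RESID}
V_k(\wt\omega)-V_k=F\veps_k-H\wt CW_k,
\end{equation}
where
\begin{equation}\label{DEFF}
H=A-\wt A,\qquad F=\wt C-C-HC\wt C.
\end{equation}
Both $H$ and $F$ vanish at zero. The last term of \eqref{RESID} is bounded by the tracking cost. It remains to know how small $F$ can be for two distinct parameters.

\begin{lem}\label{L-LOJ}
For all $\omega,\wt\omega\in\Theta$, we have $\|\omega-\wt\omega\|^\kappa\lesssim\|F\|$.
\end{lem}

The next theorem shows, after the substitution $z\mapsto\delta z$, that the exponent cannot be lowered.

\begin{thm}\label{T-POLY}
For all $p,q\geq1$, there exist real polynomials $a,b$ of degree $q$, a real polynomial $h$ of degree at most $p$, and a real number $\gamma\neq0$ such that $a(0)=b(0)=1$, $h(0)=0$, $h_1\neq0$ and
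\begin{equation}\label{EXTREMAL}
b-a-hab=\gamma z^\kappa.
\end{equation}
\end{thm}
\begin{proof}Both results are established in Appendix A.\end{proof}

\begin{rem}
Equation \eqref{EXTREMAL} gives $1/a-1/b=h+O(z^\kappa)$. Outside the exceptional case, the two impulse responses differ at lag one but agree at the $2q-1$ lags $p+1,\ldots,p+2q-1$. Under exact tracking, their differences at the first $p$ lags can be offset by a change of $\theta$.
\end{rem}

\section{Minimax Lower Bound}

\begin{thm}\label{T-LOWER}
Let $\psi(\omega)$ be any one of $D$, $\rho_1$ and $\theta_1$. There is a constant $c>0$, depending only on $p$, $q$ and $\Theta$, such that for all $n\geq1$ and $R\geq1$, every control in $\cU(n,R)$ and every estimator $\wh\psi$,
\[
\sup_{\omega\in\Theta}\dP_\omega\bigl(|\wh\psi-\psi(\omega)|\geq c\,v(n,R)\bigr)\geq\frac14.
\]
\end{thm}
\begin{proof}See Appendix B.\end{proof}

\begin{rem}
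The lower bound also covers a deterministic reference trajectory $(x_k)$. If $\dE_\omega\sum_{k=1}^n(X_k-x_k)^2\leq n+R_1$ on $\Theta$ and $\sum_{k=1}^nx_k^2\leq R_2$, then the control belongs to $\cU(n,2R_1+2R_2)$. In particular, no estimator converges uniformly at the rate $\sqrt n$ when $R_1$ and $R_2$ are $o(n)$.
\end{rem}

\section{Optimality of the Durbin-Watson Statistic}

With $\wh\theta_n$ given by \eqref{MLE}, let $\wh\veps_0=0$ and
\[
\wh\veps_k=X_k-U_{k-1}-\sum_{i=1}^p\wh\theta_{n,i}X_{k-i},\qquad
\wh D_n=\frac{\sum_{k=1}^n(\wh\veps_k-\wh\veps_{k-1})^2}{\sum_{k=1}^n\wh\veps_k^{\,2}}.
\]

\begin{thm}\label{T-UPPER}
Let $n\geq3$. Suppose that either
\begin{enumerate}
\item[(i)] $R=n^{1/\kappa}$ and the control is any element of $\cU(n,R)$, or
\item[(ii)] $n^{1/\kappa}\leq R\leq n$ and the control is \eqref{CONTROL} with $\ell=\log n$ and $\nu^2=R/(4n)$.
\end{enumerate}
Then
\[
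\sup_{\omega\in\Theta}\dE_\omega\bigl[\|\wh\omega_n-\omega\|^2+(\wh D_n-D)^2\bigr]\lesssim\frac1R.
\]
\end{thm}
\begin{proof}See Appendix C.\end{proof}

\begin{cor}\label{C-MINIMAX}
There is a constant $K_0\geq1$ such that, for $n\geq3$ and $K_0\log n\leq R\leq n$,
\[
\inf_{\cU(n,R)}\ \inf_{\wh D}\ \sup_{\omega\in\Theta}\ \dE_\omega\bigl[(\wh D-D)^2\bigr]\asymp\min\Bigl(n^{-1/\kappa},\frac1R\Bigr).
\]
The same holds for the estimation of $\theta$ and of $\rho$.
\end{cor}
\begin{proof}
Theorem \ref{T-LOWER} gives the lower bound. For the upper bound, use \eqref{CONTROL} with $\ell=\log n$, taking $\nu=0$ if $R\leq n^{1/\kappa}$ and $\nu^2=R/(4n)$ otherwise. By Lemma \ref{L-COST}, the cost is at most $R/2+K\log n\leq R$ for $K_0$ large enough. Theorem \ref{T-UPPER} then applies.
\end{proof}

\begin{rem}
With $\ell=1$ and $\nu=0$, Lemma \ref{L-COST} gives a cost $n^{o(1)}$. Hence, for large $n$, the best uniform rate under the unmodified control of \cite{BPV1} is exactly $n^{-1/(2\kappa)}$. This is a worst-case statement, compatible with the $\sqrt n$ limit laws of \cite{BPV1} at a fixed $\rho\neq0$. We do not claim that the plug-in estimator of \cite{BPV1} attains this rate.
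\end{rem}

\section{Explicit Examples}

For $q=1$ and odd $p$, equation \eqref{EXTREMAL} is solved by
\[
a=1-z,\qquad b=1+z,\qquad h=2(z+z^3+\cdots+z^p),\qquad\gamma=2.
\]
The corresponding models have $\rho=\delta$ and $\wt\rho=-\delta$, with $\wt\theta_i=\theta_i+2\delta^i$ for odd $i$ and $\wt\theta_i=\theta_i$ for even $i$. At a cost of at most $n^{1/\kappa}$, even the sign of the correlation cannot be found reliably when $\delta$ is a small multiple of $n^{-1/(2p+4)}$.

For $p=1$ and $q=2$, take $a=1-2z+2z^2$, $b=1+2z+2z^2$ and $h=4z$. Then $ab=1+4z^4$ and $b-a-hab=-16z^5$. The models
\[
(\theta,\ 2\delta,\ -2\delta^2)\qquad\text{and}\qquad(\theta+4\delta,\ -2\delta,\ -2\delta^2)
\]
have $D=2\mp4\delta/(1+2\delta^2)$. At a cost of at most $n^{1/5}$, they cannot be reliably separated when $\delta$ is a small multiple of $n^{-1/10}$.

\appendix

\section{Proofs of the Algebraic Results}

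\subsection*{Proof of Lemma \ref{L-LOJ}}
By compactness, there is $c_0>0$ such that
\begin{equation}\label{PROD}
\|efg\|\geq c_0\|e\|\,\|f\|\,\|g\|
\end{equation}
for all polynomials $e,f,g$ of degree at most $N$. Write $\|f\|_s$ for the norm of $f(sz)$. Suppose that $H\neq0$ and let $s=\max(1,3/(c_0\|H\|))$. As $H(0)=0$, we have $\|H\|_s\geq3/c_0$. Since $\|C\|_s$ and $\|\wt C\|_s$ are at least one,
\[
s^M\|F\|\geq\|F\|_s\geq3\|C\|_s\|\wt C\|_s-\|C\|_s-\|\wt C\|_s\geq1.
\]
All our polynomials are bounded on $\Theta$, so $\|H\|^M\lesssim\|F\|$. Together with $\|C-\wt C\|\lesssim\|F\|+\|H\|$, this proves the lemma when $\kappa=M$.

If $q=1$ and $p$ is even, the coefficient of $z^{p+1}$ in $F/(C\wt C)=1/C-1/\wt C-H$ gives
\[
2^{-p}|\rho-\wt\rho|^{p+1}\leq|\rho^{p+1}-\wt\rho^{\,p+1}|\lesssim\|F\|.
\]
Moreover, $\|H\|\lesssim\|F\|+|\rho-\wt\rho|$ by \eqref{PROD}. \qed

\subsection*{Totally nonnegative Toeplitz matrices}
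A matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative. We use two classical properties of a TN matrix $T$, see \cite[Chapters 1 and 3]{Pinkus}.
\begin{enumerate}
\item[(T1)] If $T$ is invertible, its principal minors are positive and $JT^{-1}J$ is TN, where $J=\operatorname{diag}(1,-1,1,\ldots)$.
\item[(T2)] The vector $Tx$ has no more sign changes than $x$, zeros being discarded.
\end{enumerate}
Let $T_m(g)=(g_{i-j})_{0\leq i,j<m}$ be the matrix of multiplication by $g$ modulo $z^m$. Let $\Delta_k(g)$ be its minor on the last $k$ rows and the first $k$ columns.

\begin{thm}[Rietsch {\cite[Proposition 1.2]{Rietsch}}]\label{T-RIETSCH}
The map $g\mapsto(\Delta_1(g),\ldots,\Delta_{m-1}(g))$ is a homeomorphism from the set of real polynomials $g$ such that $\deg g<m$, $g(0)=1$ and $T_m(g)$ is TN, onto $[0,\infty)^{m-1}$.
\end{thm}

Write $f\succeq0$ if all coefficients of $f$ are nonnegative. For monic $f$, put $f^*(z)=(-1)^{\deg f}f(-z)$. Call $f$ \emph{log-concave} if $f\succeq0$, $f_0>0$ and $f_if_j\geq f_{i-1}f_{j+1}$ for $1\leq i\leq j$. The coefficients of such a polynomial are positive up to its degree, and their successive ratios do not increase. Every $g$ in Theorem \ref{T-RIETSCH} is log-concave, by the minors on the first two columns.

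\begin{lem}\label{L-ROOT}
Let $f$ be log-concave of degree $d$, with $f_0=1$, and suppose that $f(-1/\tau)=0$ for some $\tau>0$. Then $\tau\leq f_1$. If equality holds, then $d$ is odd and $f=\sum_{j=0}^d\tau^jz^j$.
\end{lem}
\begin{proof}
If $\tau\geq f_1$, the positive numbers $f_j\tau^{-j}$, $0\leq j\leq d$, do not increase. Their alternating sum can vanish only if $d$ is odd and $f_d=\tau f_{d-1}$. All the ratios $f_{j+1}/f_j$, $j<d$, are then equal to $\tau$.
\end{proof}

\subsection*{Positive chains}
Let $r\geq2$, let $n_1,\ldots,n_r$ be positive integers, and put $k_l=n_1+\cdots+n_l$ and $m=k_r$. Given monic real polynomials $P_l$ of degree $n_l$ and real numbers $\beta_1,\ldots,\beta_{r-1}$, define the continuants by $K_{i,i-2}=0$, $K_{i,i-1}=1$, $K_{ii}=P_i$ and
\[
K_{ij}=P_jK_{i,j-1}+\beta_{j-1}K_{i,j-2}\qquad(j>i).
\]
For $i\leq j$, the polynomial $K_{ij}$ is monic of degree $n_i+\cdots+n_j$, and
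\begin{equation}\label{SPLIT}
K_{ij}=K_{il}K_{l+1,j}+\beta_lK_{i,l-1}K_{l+2,j}\qquad(i\leq l<j).
\end{equation}
We call $(P,\beta)$ a \emph{chain} of type $(n_1,\ldots,n_r)$ if $K_{1r}=z^m$. The chain is \emph{positive} if no $\beta_l$ vanishes and $T_m(K_{2r})$ is TN. Its \emph{reversal} is the chain $(P_r^*,\ldots,P_1^*)$ in which $P_{l+1}^*$ and $P_l^*$ are linked by $(-1)^{n_l+n_{l+1}}\beta_l$. The continuants of the reversal are the $K_{ij}^*$.

Up to signs, $K_{1r}=z^m$ is the presentation of the quantum cohomology of a partial flag variety. Parts (b) and (d) below are essentially contained in \cite[Theorem 7.2]{Rietsch}. We derive them from Theorem \ref{T-RIETSCH} in the form that we need.

\begin{lem}\label{L-CHAIN}
A positive chain has the following properties.
\begin{enumerate}
\item[(a)] Its reversal is positive.
\item[(b)] For $1\leq l<r$, the polynomials $K_{1l}^*$ and $K_{l+1,r}$ have nonnegative coefficients and positive constant terms, and $u_l=(-1)^{n_l+1}\beta_l$ is positive.
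\item[(c)] If $2\leq l\leq r-2$ and $n_l=1$, then $K_{1l}^*$ is log-concave.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(d)] for each type and each $u\in(0,\infty)^{r-1}$, there is a positive chain with these $u_l$, which depends continuously on $u$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider first any chain in which no $\beta_l$ vanishes. By induction on $l$,
\[
K_{2r}K_{1l}-K_{1r}K_{2l}=(-1)^l\beta_1\cdots\beta_lK_{l+2,r}\qquad(0\leq l<r).
\]
The case $l=r-1$ shows that $K_{2r}(0)$ and $K_{1,r-1}(0)$ are nonzero. With $\beta_0=1/K_{2r}(0)$ and $g=\beta_0K_{2r}$, we obtain
\begin{equation}\label{PADE}
gK_{1l}\equiv(-1)^l\beta_0\cdots\beta_lK_{l+2,r}\pmod{z^m},
\end{equation}
where the right-hand side has degree $m-k_{l+1}$. The polynomials $z^iK_{1,l-1}$, for $0\leq i<n_l$ and $1\leq l\leq r$, form a unitriangular basis. The matrix $T_m(g)$ maps $z^iK_{1,l-1}$ to a polynomial of degree $m-k_l+i$. Therefore
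\begin{equation}\label{MINORS}
|\Delta_{k_l}(g)|=\prod_{j=1}^l|\beta_0\cdots\beta_{j-1}|^{n_j}\quad(1\leq l\leq r),
\end{equation}
and $\Delta_k(g)=0$ for all other $k\geq1$. Note that $\Delta_m(g)=1$.

(a) By \eqref{PADE} with $l=r-1$, the matrix $T_m(K_{1,r-1}^*)$ is a multiple of $JT_m(g)^{-1}J$, which is TN. The factor is positive because $K_{1,r-1}^*$ is monic.

(b) By \eqref{PADE} and \eqref{MINORS}, $K_{1l}$ spans the kernel of the lower left $k_l\times(k_l+1)$ block of $T_m(g)$. Cramer's rule gives $K_{1l}^*\succeq0$. Suppose that $K_{1l}(0)=0$, so that $l\leq r-2$, and put $k=k_{l+1}$. Dividing \eqref{PADE} by $z$ shows that $K_{1l}/z$ is in the kernel of the block with rows $m-k,\ldots,m-2$ and columns $0,\ldots,k-2$. This block is a principal submatrix of the invertible lower left $k\times k$ block, which contradicts (T1). The assertion on $K_{l+1,r}$ follows by reversal. The sign of $\beta_l$ follows by evaluating \eqref{SPLIT} for $K_{1r}$ at zero.

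(c) Let $f\wedge f'$ denote the family $(f_if'_j-f_jf'_i)_{i<j}$. Suppose that $\Delta_k(g)>0$, and that monic polynomials $Q,Q'$ of degrees $k,k+1$ lie in the kernel of the lower left $k\times(k+2)$ block. The entries of $Q^*\wedge Q'^*$ are proportional to the complementary maximal minors of this block, and the last entry is one. Hence $Q^*\wedge Q'^*\geq0$.

Take $Q=K_{1l}$. We must show that $Q^*\wedge zQ^*\geq0$. If $n_{l+1}\geq2$, then \eqref{PADE} allows the choice $Q'=zQ$. If $n_{l+1}=1$, then $K_{1,l+1}^*=P_{l+1}^*Q^*+u_lK_{1,l-1}^*$, and the same observation, used for $k=k_l$ and for $k=k_{l-1}$, gives
\[
Q^*\wedge zQ^*=Q^*\wedge K_{1,l+1}^*+u_l\,K_{1,l-1}^*\wedge Q^*\geq0.
\]

(d) Choose $u_0>0$ so that $\prod_{j=1}^r(u_0\cdots u_{j-1})^{n_j}=1$. Prescribe the minors $\Delta_{k_l}$ by \eqref{MINORS} with $u_j$ in place of $\beta_j$, and set the others to zero. Theorem \ref{T-RIETSCH} provides a polynomial $g$, continuous in $u$. Euclid's algorithm for $z^m$ and $g$, with monic remainders, produces a positive chain. By \eqref{MINORS} and (b), it has the required type and the required $u_l$. The degrees in the algorithm do not depend on $u$, so the $P_l$ are continuous.
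\end{proof}

A \emph{limit chain} is a limit of positive chains of a fixed type with $\sum u_l=1$. It is itself positive if no $u_l$ vanishes. In any case,
\begin{equation}\label{SIGNS}
K_{lr}\succeq0\quad\text{and}\quad K_{1l}^*\succeq0\qquad(1\leq l\leq r).
\end{equation}
When $u_j=0$, the continuants factor at $j$ by \eqref{SPLIT}. This gives two rules, which we shall use repeatedly.
\begin{enumerate}
\item[(B1)] If $u_j=0$, then $K_{1j}$ and $K_{j+1,r}$ are powers of $z$. If also $u_i=0$ with $i<j$, so is $K_{i+1,j}$.
\item[(B2)] If $u_j=0$, then $K_{ij}\succeq0$ for $i\leq j$, and $K_{j+1,l}^*\succeq0$ for $l>j$.
\end{enumerate}

\begin{lem}\label{L-FIX}
Fix a type, and let $G_1,\ldots,G_{r-1}$ be continuous real functions of $(P,\beta)$. There is a limit chain at which $G_l=\lambda$ whenever $u_l>0$, where $\lambda=\max_jG_j$.
\end{lem}
\begin{proof}
By Lemma \ref{L-CHAIN}(d), $G$ defines a continuous map on the simplex $\Sigma_\eta=\{u:u_l\geq\eta,\ \sum u_l=1\}$, for small $\eta>0$. By Brouwer's theorem, some $u\in\Sigma_\eta$ is the Euclidean projection of $u+G(u)$ on $\Sigma_\eta$. This point maximizes $\langle G(u),\cdot\rangle$ on $\Sigma_\eta$, so $G_l$ is maximal whenever $u_l>\eta$.

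It now suffices to let $\eta\to0$ along a subsequence, provided that the $P_l$ stay bounded. If they did not, rescale $z$ by the largest modulus of their zeros. The rescaled $\beta_l$ would tend to zero, and a limit would satisfy $P_1\cdots P_r=z^m$ while having a zero of modulus one.
\end{proof}

\subsection*{Proof of Theorem \ref{T-POLY}}
The case where $q=1$ and $p$ is even follows from the case $(p-1,1)$. We may thus assume that $\kappa=M$. In each of three cases, we shall find monic real polynomials $\cA,\cQ,\cB$ of degrees $q,p,q$ and nonzero real numbers $s,s'$ such that
\begin{equation}\label{THREE}
z^M=\cA\cQ\cB+s\cB+s'\cA,\qquad\cQ(0)=0,\qquad\cA(0)\cB(0)\neq0.
\end{equation}
Then $s\cB(0)=-s'\cA(0)$, and dividing by this number gives \eqref{EXTREMAL} with
\[
a=\cA/\cA(0),\qquad b=\cB/\cB(0),\qquad h=-\cA(0)\cQ/s.
\]
It will remain to check that $h_1=b_1-a_1$ is nonzero. Congruences are modulo $z^M$. For a positive chain, we write $g=K_{2r}/K_{2r}(0)$. When $n_l=1$, we write $P_l=z-x_l$.

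\medskip
\noindent{\bf Case 1: $p$ is odd.}
Apply Lemma \ref{L-FIX} to the type $(q,p,q)$, with $G_1=-P_2(0)$ and $G_2=P_2(0)$. Then $\lambda\geq0$, and (B2) gives $G_l\geq0$ whenever $u_l=0$. Both $G_l$ are therefore nonnegative, so $P_2(0)=0$. Consequently $K_{12}(0)=\beta_1$ and $K_{23}(0)=\beta_2$. By (B1), if one $u_l$ vanished, so would the other. Hence the chain is positive, and \eqref{THREE} holds with $(\cA,\cQ,\cB)=(P_1,P_2,P_3)$. By \eqref{PADE}, $g\equiv b/a$. As $g$ is log-concave and nonconstant, $h_1=g_1>0$.

\medskip
\noindent{\bf Case 2: $p$ and $q$ are even.}
Take the type $(q-1,1,p-1,q+1)$, for which $\beta_l=u_l$, and apply Lemma \ref{L-FIX} with
\[
G_1=P_4(x_2),\qquad G_2=-K_{23}(0),\qquad G_3=K_{23}(0).
\]
By (B2), $u_1=0$ implies $x_2\geq0$, $u_2=0$ implies $K_{23}(0)=P_2(0)P_3(0)\leq0$, and $u_3=0$ implies $K_{23}(0)\geq0$. Thus $G_l\geq0$ whenever $u_l=0$. As $\lambda\geq0$, all $G_l$ are nonnegative and $K_{23}(0)=0$. If $\lambda>0$, then $u_2=u_3=0$, so $x_2\leq0$ and $G_1=x_2^{q+1}\leq0$, which is absurd. Hence $P_4(x_2)=0$ as well.

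Since $P_4\succeq0$, we have $x_2\leq0$. If $x_2=0$, then $u_2=K_{23}(0)=0$, and (B1) gives $u_1=K_{12}(0)=0$ and $u_3=K_{34}(0)=0$, contrary to $\sum u_l=1$. So $x_2<0$, which forces $u_1>0$ and $u_3>0$. If $u_2=0$, then $K_{23}(0)=0$ gives $P_3(0)=0$, whence $K_{34}(0)=u_3>0$, contrary to (B1). The chain is therefore positive.

From $K_{14}=P_4K_{13}+u_3K_{12}$ and $P_2K_{13}=K_{12}K_{23}-u_1u_2$, we obtain \eqref{THREE} with
\[
\cA=K_{12},\qquad\cQ=K_{23},\qquad\cB=P_4/P_2.
\]
Put $\tau=-1/x_2$. By \eqref{PADE}, $g\equiv(1+\tau z)b/a$, so $h_1=g_1-\tau$. The polynomial $K_{24}=K_{23}P_4+u_3P_2$ has degree $N+1$ and vanishes at $x_2$. If $h_1=0$, Lemma \ref{L-ROOT} gives $1/g=1-\tau z+O(z^{N+2})$. But $1/g\equiv K_{13}/K_{13}(0)$, which has degree $N-1\geq3$. Hence $h_1\neq0$.

\medskip
\noindent{\bf Case 3: $p$ is even and $q\geq3$ is odd.}
Take the type $(1,q-1,1,p-1,1,q-1)$. Here $\beta_2=-u_2$, and $\beta_l=u_l$ for $l\neq2$. In particular,
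\[
K_{35}=P_3P_4P_5+u_4P_3+u_3P_5,\qquad K_{56}=P_5P_6+u_5.
\]
Multiply $K_{16}=K_{13}P_4K_{56}+u_4K_{13}P_6+u_3K_{12}K_{56}$ by $P_3P_5$, and use $P_3K_{12}=K_{13}+u_2P_1$. This gives
\begin{equation}\label{SIX}
P_3P_5z^M=K_{13}K_{35}K_{56}+u_2u_3P_1P_5K_{56}-u_4u_5P_3K_{13}.
\end{equation}
We look for a chain in which $P_5$ divides $K_{13}$, $P_3$ divides $K_{56}$, and $zP_1$ divides $K_{35}$. Put $\alpha=K_{13}(x_5)$ and $L=(K_{35}-K_{35}(0))/z$, and apply Lemma \ref{L-FIX} with
\[
G_1=-\alpha,\quad G_2=K_{56}(x_3),\quad G_3=-G_4=K_{35}(0),\quad G_5=L(x_1)-x_5\alpha.
\]
By \eqref{SIGNS}, $x_1\geq0$ and $K_{13}>0$ on $(-\infty,0)$. Moreover, $x_1=0$ if and only if $u_1=0$. Indeed, one implication is (B1), while $x_1=0$ gives $u_1=K_{12}(0)=-K_{12}^*(0)\leq0$.

\smallskip
\emph{Step 1. We have}
\begin{equation}\label{COND}
K_{56}(x_3)=K_{35}(0)=0,\qquad L(x_1)=x_5\alpha,\qquad\alpha\geq0,\qquad u_1\alpha=0.
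\end{equation}
Rule (B2) gives the following implications:
\[
\begin{aligned}
u_2=0&\ \Rightarrow\ x_3\geq0,& u_3=0&\ \Rightarrow\ K_{35}(0)=P_3(0)K_{45}(0)\geq0,\\
u_5=0&\ \Rightarrow\ L\succeq0,\ x_5\leq0,\quad& u_4=0&\ \Rightarrow\ K_{35}(0)=K_{34}(0)P_5(0)\leq0.
\end{aligned}
\]
Thus, for $l\geq2$, $G_l\geq0$ whenever $u_l=0$. As $\lambda\geq0$, it follows that $G_2,\ldots,G_5\geq0$ and $K_{35}(0)=0$.

Suppose that $\lambda>0$. Then $u_3=u_4=0$, so $x_3\leq0\leq x_5$, $G_1=-x_5^{q+1}\leq0$ and $G_2=x_3^q\leq0$. Hence $u_1=u_2=0$, $x_1=0$ and $K_{35}=z^pP_5$. Since $p\geq2$, we get $L(x_1)=0$ and $G_5\leq0$, a contradiction. So $\lambda=0$, and \eqref{COND} follows.

\smallskip
\emph{Step 2. We have $x_3<0$ and $u_2,u_3,u_4,u_5>0$.}
Suppose that $u_5=0$. Then $L(x_1)\geq0\geq x_5\alpha$, so both sides vanish. This forces $x_1=x_5=0$, and so $u_1=0$. Now $0=K_{35}(0)=-u_4x_3$, and if $u_4=0$ then $0=K_{56}(x_3)=x_3^q$. In either case $x_3=0$. It follows that $0=L(0)=u_3+u_4$, and then $u_2=-K_{23}(0)=0$ by (B1). This contradicts $\sum u_l=1$, so $u_5>0$.

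Since $K_{56}\succeq0$, we have $x_3\leq0$. Suppose that $x_3=0$. Then $0=K_{56}(0)=u_5-x_5P_6(0)$, so $x_5$ and $P_6(0)$ are positive. From $0=K_{35}(0)=-u_3x_5$ we get $u_3=0$. Hence $\alpha=x_5^{q+1}>0$, so $u_1=x_1=0$. Also $0=K_{46}(0)=u_4P_6(0)$, so $u_4=0$. But then $K_{35}=z^pP_5$ and $L(x_1)=0\neq x_5\alpha$. Therefore $x_3<0$.

By (B2) and (B1), this implies $u_2>0$ and $u_4>0$. Finally, suppose that $u_3=0$. Then $K_{35}=P_3K_{45}$ gives $K_{45}(0)=0$. As $K_{46}=K_{45}P_6+u_5P_4$ is a power of $z$, we get $P_4(0)=0$. This yields $K_{45}(0)=u_4>0$, a contradiction.

\smallskip
\emph{Step 3. We have $u_1>0$.}
Otherwise $P_1=z$ and $K_{1l}=zK_{2l}$, and $(P_2,\ldots,P_6)$ is a chain of type $(q-1,1,p-1,1,q-1)$. The matrix $T_{M-1}(K_{25}^*)$ is a submatrix of $T_M(K_{15}^*)$, which is a limit of TN matrices. So the reversal of this shorter chain is positive, and hence so is the chain. By Lemma \ref{L-CHAIN}, applied to both, $K_{23}(0)<0<K_{56}(0)$, and
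\[
e=K_{23}^*/K_{23}^*(0),\qquad f=K_{56}/K_{56}(0)
\]
are log-concave. Near zero, \eqref{SIX} reads
\[
K_{35}=u_4u_5\frac{P_3}{K_{56}}-u_2u_3\frac{P_5}{K_{23}}+O(z^{M-1}).
\]
As $K_{35}(0)=0$, the terms $u_4u_5P_3/K_{56}$ and $u_2u_3P_5/K_{23}$ have the same value $w$ at zero. The first shows that $w>0$, and the second then shows that $x_5>0$. Differentiating at zero and using \eqref{COND},
\[
0\leq x_5\alpha=L(0)=w\Bigl[\Bigl(-\frac1{x_3}-f_1\Bigr)+\Bigl(\frac1{x_5}-e_1\Bigr)\Bigr].
\]
Now $f(x_3)=0$. Also $K_{23}(x_5)=\alpha/x_5\geq0$, so $K_{23}$ has a zero in $(0,x_5]$. By Lemma \ref{L-ROOT}, both parentheses are nonpositive, so both vanish. The equality case shows that $K_{56}/P_3$ and $K_{23}/P_5$ are even polynomials. Divide \eqref{SIX} by $zP_3P_5$ and take odd parts. As $M-1$ is odd, $K_{56}/P_3$ divides $z^{M-1}$. This is impossible, since it has degree $q-1\geq2$ and does not vanish at zero.

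\smallskip
The chain is thus positive, and \eqref{COND} gives $\alpha=L(x_1)=0$. We have $x_1>0$, and also $x_5>0$ because $K_{13}>0$ on $(-\infty,0]$. Dividing \eqref{SIX} by $P_3P_5$ yields \eqref{THREE} with
\[
\cA=K_{13}/P_5,\qquad\cQ=K_{35}/P_1,\qquad\cB=P_1K_{56}/P_3.
\]
Both $\cA(0)$ and $\cB(0)$ are negative.

\smallskip
\emph{Step 4. If $q=3$, then $h_1\neq0$.}
By \eqref{EXTREMAL}, $b=\gamma z^M$ at the zeros $z_i$ of $a$, and $a=-\gamma z^M$ at the zeros $z_j'$ of $b$. With $\Pi=\prod_{i,j}(z_i-z_j')$, taking products gives $b_3^3\Pi=\gamma^3a_3^{-M}$ and $a_3^3\Pi=\gamma^3b_3^{-M}$. Hence $(a_3/b_3)^{M-3}=1$, and $a_3=b_3$ because $M-3$ is odd. If $h_1=0$, then $b-a=(b_2-a_2)z^2$, so $ab$ divides $b_2-a_2-\gamma z^{M-2}$. This binomial has at most one positive zero, counted with multiplicity, whereas each of $\cA$ and $\cB$ has one.

\smallskip
\emph{Step 5. If $q\geq5$, then $h_1\neq0$.}
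Let $\mu=1/x_1$, $\tau=-1/x_3$ and $\zeta=1/x_5$, which are positive. The polynomials $g^+=1+hb$ and $g^-=1-ha$ have odd degree $N$, and \eqref{EXTREMAL} gives
\begin{equation}\label{GPM}
g^+\equiv b/a,\qquad g^+g^-=1+\gamma z^Mh.
\end{equation}
Put $f=K_{36}/K_{36}(0)$ and $\check g=K_{15}^*/K_{15}^*(0)$, of degrees $N$ and $N+1$. By \eqref{PADE} with $l=1,3,5$,
\[
(1-\mu z)g\equiv f,\qquad(1-\mu z)(1-\zeta z)g\equiv(1+\tau z)b/a,\qquad g(-z)\check g(z)\equiv1.
\]
Congruent polynomials of degree less than $M$ are equal, so
\[
(1-\zeta z)f=(1+\tau z)g^+,\qquad(1-\tau z)\check g=(1+\mu z)(1+\zeta z)g^-(-z).
\]
We can therefore write
\[
g^+(z)=(1-\zeta z)y^+(z),\qquad g^-(-z)=(1-\tau z)y^-(z),
\]
where $y^\pm$ are polynomials of degree $N-1$ with positive leading coefficients. For any $s>0$,
\begin{align*}
(1-\tau^2z^2)(1-sz)y^+&\equiv(1-\tau z)(1-\mu z)(1-sz)\,g,\\
(1-\mu^2z^2)(1-\zeta^2z^2)(1-sz)y^-&=(1-\mu z)(1-\zeta z)(1-sz)\,\check g.
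\end{align*}
The left-hand sides have degree at most $N+4<M$, and $T_M(g)$ and $T_M(\check g)$ are TN. By (T2), each left-hand side has at most three sign changes in its coefficients. The first has at most two, since its extreme coefficients are positive. As in the proof of Descartes' rule, multiplying a nonzero polynomial in $z^2$ by $1-cz^2$, with $c>0$, adds at least one sign change. Consequently, \emph{the even part and the odd part of $(1-sz)y^\pm$ each have at most one sign change.}

Suppose that $h_1=0$. Then $g^+(z)=1+h_2z^2+\cdots$ and $g^-(-z)=1-h_2z^2+\cdots$. One of these two polynomials, which we write as $(1-s_0z)y=1-Y$, satisfies $Y_1=0$ and $Y_2\geq0$. In particular $y_1=s_0>0$. For $s>s_0$, the coefficients of $z$, $z^2$ and $z^N$ in $(1-sz)y$ are negative. Since $N$ is odd, the bound on sign changes shows that all its nonconstant coefficients are nonpositive. Letting $s$ decrease to $s_0$, we get $Y\succeq0$, and $Y_N=s_0y_{N-1}>0$.

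By \eqref{GPM}, the coefficients of $z^{N+1},\ldots,z^{N+q}$ in $1/(1-Y)=\sum_kY^k$ vanish. That of $z^{N+j}$ is at least $Y_NY_j$, so $Y_1=\cdots=Y_q=0$. Thus $z^{q+1}$ divides $h$, and \eqref{EXTREMAL} gives $a=b$. Then $a$ divides $z^M$, which is absurd. \qed

\section{Proof of the Lower Bound}

Take $a,b,h$ from Theorem \ref{T-POLY}, and let $A^0$ be the polynomial associated with $\theta^0$. For small $\delta>0$, define $\omega,\wt\omega\in\Theta$ by
\[
A=A^0,\quad C(z)=a(\delta z),\qquad\wt A(z)=A^0(z)-h(\delta z),\quad\wt C(z)=b(\delta z).
\]
Then $F=\gamma\delta^\kappa z^\kappa$ and $\|H\wt C\|\lesssim\delta$. Under any control, the conditional law of $X_k$ given the past is Gaussian with unit variance. Up to sign, the difference of its means under $\omega$ and $\wt\omega$ is \eqref{RESID}. The auxiliary variable has the same law under both parameters. For a control in $\cU(n,R)$, the Kullback-Leibler divergence between the two laws of the observations is therefore
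\[
\frac12\dE_\omega\sum_{k=1}^n(F\veps_k-H\wt CW_k)^2\lesssim n\delta^{2\kappa}+R\delta^2.
\]
Choose $\delta=\delta_0v(n,R)$, with a constant $\delta_0$ so small that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

On the other hand, $\wt\theta_1-\theta_1=\rho_1-\wt\rho_1=h_1\delta$. Let $r_j$ be the autocorrelations of the noise. The Yule-Walker equation $r_1=\rho_1+\sum_{j\geq2}\rho_jr_{j-1}$ gives $r_1=\rho_1+O(\delta^2)$, and likewise for $\wt\omega$. After reducing $\delta_0$, we have $|\psi(\omega)-\psi(\wt\omega)|\geq|h_1|\delta$ for all three choices of $\psi$. The events $\{|\wh\psi-\psi(\omega)|<|h_1|\delta/2\}$ and $\{|\wh\psi-\psi(\wt\omega)|<|h_1|\delta/2\}$ are disjoint. Their probabilities, under $\omega$ and $\wt\omega$ respectively, add up to at most $3/2$. This proves Theorem \ref{T-LOWER} with $c=|h_1|\delta_0/2$. \qed

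\section{Proofs of the Upper Bounds}

\subsection*{Proof of Lemma \ref{L-COST}}
We make quantitative the argument of Guo and Chen \cite{GC}, from whom we take the use of the increments $d_k$ below. For $0\leq k<n$, let
\[
f_k=\Phi_k^tS_{k-1}^{-1}\Phi_k,\quad w_k=\frac{f_k}{1+f_k},\quad\alpha_k=\frac{\pi_{k+1}^2}{1+f_k},\quad d_k=\operatorname{tr}(S_{k-1}^{-1}-S_k^{-1}),
\]
and put $\Gamma=\sum\alpha_k$. Since $w_k=\Phi_k^tS_k^{-1}\Phi_k$ and $\det S_k=(1+f_k)\det S_{k-1}$,
\begin{equation}\label{LSFACTS}
f_k\leq1+d_k\|\Phi_k\|^2,\quad\sum d_k\leq\frac M\ell,\quad\sum w_k\leq M\log\Bigl(1+\sum\|\Phi_k\|^2\Bigr).
\end{equation}
The minimum of the penalized least squares criterion equals $\sum(\pi_{k+1}+V_{k+1})^2/(1+f_k)$. It is at most the value $\ell\|\vartheta\|^2+\sum V_{k+1}^2$ of the criterion at $\vartheta$. Expanding the square, we find
\begin{equation}\label{GAMMA}
\frac\Gamma2\leq\ell\|\vartheta\|^2+4Y_1+4Y_2+2\sum w_k,
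\end{equation}
where
\[
Y_1=-\frac12\sum\frac{\pi_{k+1}V_{k+1}}{1+f_k}-\frac\Gamma8,\qquad Y_2=\sum w_k\Bigl(\frac{V_{k+1}^2}4-\frac12\Bigr).
\]
By successive conditioning, $\dE e^{Y_1}\leq1$ and $\dE e^{Y_2}\leq1$. The variable $Y_3=\frac14\max_{k\leq n}V_k^2-\log n$ satisfies $\dE e^{Y_3}\leq\sqrt2$. Hence $Y=1+\max(0,Y_1,Y_2,Y_3)$ satisfies $\dE e^Y\lesssim1$.

Let $E_k=\log n+Y+\sum_{j\leq k}\pi_j^2$. We have $X_j=V_j+\xi_j+\pi_j$, $U_{j-1}=AX_j-\veps_j$ and $|\veps_j|\lesssim\max_{i\leq j}|V_i|$. So $\|\Phi_k\|^2\lesssim E_k$, and \eqref{LSFACTS} gives
\[
E_{k+1}=E_k+\alpha_k(1+f_k)\leq(1+K\alpha_kd_k)E_k+2\alpha_k.
\]
Using $\log(1+x)\leq\sqrt x$ and the Cauchy-Schwarz inequality, we deduce that
\begin{equation}\label{EN}
E_n\leq(\log n+Y+2\Gamma)\exp\bigl(K\sqrt{\Gamma/\ell}\bigr).
\end{equation}
By \eqref{LSFACTS}, \eqref{GAMMA} and \eqref{EN},
\[
\Gamma\lesssim\log n+Y+\log E_n\lesssim\log n+Y+\sqrt\Gamma,
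\]
whence $\Gamma\lesssim\log n+Y$. Inserting this into \eqref{EN},
\[
E_n\lesssim(\log n)\exp\Bigl(K\sqrt{(\log n)/\ell}\Bigr)\,Ye^{K\sqrt Y}.
\]
The variable $Ye^{K\sqrt Y}$ has a bounded second moment. \qed

\subsection*{Proof of Theorem \ref{T-UPPER}}
In both cases $\dE\cW_n\lesssim R$, by assumption in (i) and by Lemma \ref{L-COST} in (ii). Define $F$ and $H$ by \eqref{DEFF} with $\wt\omega=\wh\omega_n$, and put $G=H\wt C$ and $e_k=F\veps_k-GW_k$. The variable
\[
Z=\frac1{\sqrt n}\sum_{j=1}^M\Bigl|\sum_{k=1}^n\veps_{k-j}V_k\Bigr|+\frac1{\sqrt R}\sum_{j=1}^N\Bigl|\sum_{k=1}^nW_{k-j}V_k\Bigr|
\]
satisfies $\dE Z^2\lesssim1$, by the orthogonality of martingale increments. From \eqref{MLE} and \eqref{RESID},
\begin{equation}\label{BASIC}
\sum_{k=1}^ne_k^2\leq-2\sum_{k=1}^ne_kV_k\leq2Z\bigl(\sqrt n\|F\|+\sqrt R\|G\|\bigr).
\end{equation}

The impulse response of $1/C$ decays geometrically, and the spectral density of the noise is bounded below, uniformly on $\Theta$. The sample second moments of $(\veps_{k-1},\ldots,\veps_{k-M})$ thus have mean squared distance $O(1/n)$ from a uniformly positive definite matrix. In case (ii), the same is true after appending $(\xi_{k-1},\ldots,\xi_{k-N})/\nu$, where $\xi_k=0$ for $k\leq0$, because $(\xi_k)$ is independent of $(\veps_k)$. By Chebyshev's inequality, there are a constant $c_1>0$ and an event $\Omega_1$ of probability $1-O(1/n)$ on which
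\begin{equation}\label{GRAM}
\sum_{k=1}^nV_k^2\leq2n,\qquad\sum_{k=1}^n\veps_k^2\geq c_1n,\qquad\sum_{k=1}^n(F\veps_k)^2\geq c_1n\|F\|^2,
\end{equation}
and, in case (ii),
\begin{equation}\label{GRAM2}
\sum_{k=1}^n(F\veps_k-G\xi_k)^2\geq4c_1\bigl(n\|F\|^2+R\|G\|^2\bigr).
\end{equation}

In case (i), let $\Omega=\Omega_1\cap\{\cW_n\leq n\}$. Since $R^2\leq n$, Markov's inequality gives $\dP(\Omega^c)\lesssim1/R$. On $\Omega$, we have $n\|F\|^2\lesssim\sum e_k^2+\|G\|^2\cW_n$, so \eqref{BASIC} implies
\[
n\|F\|^2\lesssim Z^2+Z\sqrt R\|G\|+\|G\|^2\cW_n.
\]
Put $y=\sqrt R\|\wh\omega_n-\omega\|$. As $n=R^\kappa$ and $\sqrt R\|G\|\lesssim y$, Lemma \ref{L-LOJ} gives
\[
y^{2\kappa}\lesssim Z^2+Zy+y^2\cW_n/R.
\]
Since $\kappa\geq2$, it follows that $y^2\lesssim1+Z^2+\cW_n/R$ on $\Omega$.

In case (ii), let $\Omega=\Omega_1\cap\{\sum\pi_k^2\leq c_1R\}$. By Lemma \ref{L-COST} and $R\geq n^{1/\kappa}$,
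\[
\dP(\Omega^c)\lesssim\frac1n+\frac{(\log n)^2}{R^2}\lesssim\frac1R.
\]
On $\Omega$, \eqref{GRAM2} gives $\sum e_k^2\geq c_1(n\|F\|^2+R\|G\|^2)$. By \eqref{BASIC}, $n\|F\|^2+R\|G\|^2\lesssim Z^2$. Moreover, $\|\wh\omega_n-\omega\|\lesssim\|F\|+\|G\|$ by \eqref{DEFF} and \eqref{PROD}. Hence $R\|\wh\omega_n-\omega\|^2\lesssim Z^2$ on $\Omega$.

As $\Theta$ is bounded, we conclude in both cases that $\dE\|\wh\omega_n-\omega\|^2\lesssim1/R$.

Finally, let $D_n^0$ be the Durbin-Watson ratio computed from the true noise. Its numerator and denominator, divided by $n$, have mean squared distance $O(1/n)$ from their stationary values. By \eqref{GRAM}, $\dE[(D_n^0-D)^2\mathbf 1_\Omega]\lesssim1/n$. The ratios $\wh D_n$ and $D_n^0$ are the values of one quadratic form, of norm at most $4$, at the unit vectors $\wh\veps/\|\wh\veps\|$ and $\veps/\|\veps\|$ of $\dR^n$. We have $\wh\veps_k=\veps_k-HX_k$, and $\sum X_k^2\lesssim n$ on $\Omega$ in both cases. Therefore, on $\Omega$,
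\[
|\wh D_n-D_n^0|\leq16\,\frac{\|\wh\veps-\veps\|}{\|\veps\|}\lesssim\|\wh\omega_n-\omega\|.
\]
Since $\wh D_n$ and $D$ lie in $[0,4]$, we obtain $\dE(\wh D_n-D)^2\lesssim1/R$. \qed

\begin{thebibliography}{00}

\bibitem{BPV1} B. Bercu, B. Portier and V. V\'azquez. On the asymptotic behavior of the Durbin-Watson statistic for ARX processes in adaptive tracking, Int. J. Adapt. Control Signal Process., Vol. 28, 2014. arXiv:1204.4677.

\bibitem{BPV2} B. Bercu, B. Portier and V. V\'azquez. A Durbin-Watson serial correlation test for ARX processes via excited adaptive tracking, Int. J. Control, Vol. 88, 2015. arXiv:1407.3940.

\bibitem{Durbin} J. Durbin. Testing for serial correlation in least-squares regression when some of the regressors are lagged dependent variables, Econometrica, Vol. 38, pp. 410-421, 1970.

\bibitem{DW} J. Durbin and G. S. Watson. Testing for serial correlation in least squares regression I, Biometrika, Vol. 37, pp. 409-428, 1950.

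\bibitem{Gevers} M. Gevers, A. S. Bazanella, X. Bombois and L. Mi\v{s}kovi\'c. Identification and the information matrix: how to get just sufficiently rich?, IEEE Trans. Automat. Control, Vol. 54, pp. 2828-2840, 2009.

\bibitem{GC} L. Guo and H. F. Chen. The \AA str\"om-Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers, IEEE Trans. Automat. Control, Vol. 36, pp. 802-812, 1991.

\bibitem{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation, Ann. Statist., Vol. 46, pp. 2844-2870, 2018.

\bibitem{Liu} Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets, arXiv:2611.01739, 2026.

\bibitem{NW} M. Nerlove and K. F. Wallis. Use of the Durbin-Watson statistic in inappropriate situations, Econometrica, Vol. 34, pp. 235-238, 1966.

\bibitem{Pinkus} A. Pinkus. Totally Positive Matrices, Cambridge University Press, Cambridge, 2010.

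\bibitem{Rietsch} K. Rietsch. Totally positive Toeplitz matrices and quantum cohomology of partial flag varieties, J. Amer. Math. Soc., Vol. 16, pp. 363-392, 2003. Statements are numbered as in arXiv:math/0112024.

\bibitem{RCBR} A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins. Likelihood-based inference with singular information matrix, Bernoulli, Vol. 6, pp. 243-284, 2000.

\bibitem{WSJ} A. Wagenmaker, M. Simchowitz and K. Jamieson. Task-optimal exploration in linear dynamical systems, arXiv:2102.05214, 2021.

\bibitem{ZS} I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems, arXiv:2201.01680, 2022.

\end{thebibliography}
\end{document}
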